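# The Exact State Dimension of Norm-Constrained Proximal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimization induced equilibrium networks (OptEq) rewrite a deep network as a chain of proximal operators on a common state space. We determine how small this space can be if the chain must approximate every nonexpansive map $\mathbb R^n\to\mathbb R^k$. The depth is unrestricted, the affine read-in and read-out are nonexpansive, and the argument enters only through the read-in. For arbitrary proximal layers, the least state dimension is $n+k$. For the unit layers of OptEq with weights of norm at most one, and $n,k\ge2$, it is $n+k+1$. ReLU attains this value, and no monotone 1-Lipschitz activation does better, however many neurons are used. The lower bounds come from explicit finite data sets. These also show that making a contraction from $\mathbb R^n$ to $\mathbb R^k$ continuous can require $n+k$ dimensions, extending a theorem of Belk and Connelly for $n=k$. For $n=k=d\ge3$, we show that the smallest such example has between $2d+2$ and $2d+4$ points. The previous upper bound was $(d+1)^2$.

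## 1 Introduction

Equilibrium models [2] define their output as a fixed point of a network, and they are easiest to control when the layers come from convex optimization. Xie et al. [15] showed that a feedforward network with layer widths $n_j$ can be rewritten with unit layers $z\mapsto W^\top\sigma(Wz+b)$ on a state space of dimension $m\ge2\max_j n_j$. They also showed that such a layer is a proximal operator when $\sigma$ is monotone and 1-Lipschitz and $\|W\|_2\le1$. Related layers appear in [11]. The rewriting does not control the norms of the weights, and its dimension grows with the hidden widths. This raises the question of how much state is needed once the norm constraint is enforced.

Previous work on norm-constrained networks gives upper bounds. Murari, Furuya and Schönlieb [13] approximated scalar 1-Lipschitz functions by a residual architecture of width $n+3$. Universality for vector-valued maps was proved by Goujon [9] and by Murari, Furuya and Schönlieb [14]. Goujon's construction passes through a chain of proximal maps on $\mathbb R^{n+k}$. Without norm constraints, width $\max(2n+1,k)+2$ suffices for common activations [12]. Topological obstructions alone therefore cannot give the lower bound $n+k$ in general.

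The closest lower bound comes from discrete geometry. Every contraction of a finite set in $\mathbb R^d$ can be performed continuously in $\mathbb R^{2d}$ [1, 4]. Belk and Connelly [3], and independently Cheng, Tan and Zheng [6], gave $(d+1)^2$ points for which $2d$ dimensions are necessary. For unequal dimensions, their example gives only $2\min(n,k)$. Cheng, Tan and Zheng asked for the least number of points in such an example, and whether the continuous motion can be unique.

In this paper, we find the exact dimension. Our contributions are as follows.

- For all $n,k\ge1$, chains of proximal operators need state dimension $n+k$. Thus the dimension of the proximal chain in [9] is optimal.
- For all $n,k\ge2$, norm-constrained OptEq layers need exactly one more dimension. The lower bound allows any depth and any number of neurons.
- For all $n,k\ge1$, the optimal dimension for continuous contractions is $n+k$. For $n=k\ge3$, we answer the first question of [6] up to an additive error of two, using examples whose motion is unique.

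## 2 Proximal Networks and Their State Dimension

### 2.1 Preliminaries and Notations

Vector norms are Euclidean, and $e_1,e_2,\dots$ are the standard basis vectors. A map is *nonexpansive* if it is 1-Lipschitz. A map $f:\mathbb R^m\to\mathbb R^m$ is *firmly nonexpansive* if, for all $z,z'$,
$$\langle\Delta-\Delta^+,\Delta^+\rangle\ge0,\qquad\text{where }\Delta=z-z',\quad\Delta^+=f(z)-f(z').\tag{1}$$
The proximal operator $\operatorname{prox}_\varphi$ of a proper lower semicontinuous convex function has this property.

A *network of state dimension $m$* is a map
$$\mathcal N=C\circ f_L\circ\cdots\circ f_1\circ B,\tag{2}$$
where $B:\mathbb R^n\to\mathbb R^m$ and $C:\mathbb R^m\to\mathbb R^k$ are affine and nonexpansive, and the layers $f_l$ act on $\mathbb R^m$. A *unit layer* is
$$f(z)=\alpha W^\top\sigma(Wz+b)+(1-\alpha)z,\qquad 0<\alpha\le1,\quad\|W\|_2\le1.\tag{3}$$
Here $\sigma$ is nondecreasing, 1-Lipschitz and applied entrywise, and $W$ may have any number of rows. This is the deep OptEq layer under Assumption 2 of [15], with the injected input held fixed and absorbed in $b$.

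A *ridge layer* is a firmly nonexpansive map for which $z-f(z)$ is a finite sum
$$z-f(z)=\sum_i\rho_i(\langle w_i,z\rangle)\,w_i,\qquad\|w_i\|=1,\quad\rho_i\text{ nondecreasing}.\tag{4}$$
Every unit layer is a ridge layer. Indeed, it is a proximal operator [15], and
$$z-f(z)=\alpha(I-W^\top W)z+\alpha W^\top\big(Wz-\sigma(Wz+b)\big),$$
where $I-W^\top W\succeq0$ and each $t\mapsto t-\sigma(t+b_i)$ is nondecreasing. Positive semidefinite linear contractions are also ridge layers.

### 2.2 The Exact Dimension

A class of networks is *universal* if it approximates every nonexpansive map $\mathbb R^n\to\mathbb R^k$ uniformly on compact sets.

**Theorem 1 (Proximal Layers).** *Let $n,k\ge1$.*

*(a) There are a nonexpansive map $F:\mathbb R^n\to\mathbb R^k$, a finite set $\mathcal X$ and $\varepsilon>0$ such that $\max_{x\in\mathcal X}\|\mathcal N(x)-F(x)\|\ge\varepsilon$ for every network (2) with firmly nonexpansive layers and $m<n+k$.*

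*(b) Networks with proximal layers and $m=n+k$ are universal.*

**Theorem 2 (OptEq Layers).**

*(a) If $n,k\ge2$, the conclusion of Theorem 1(a) holds for all networks (2) with ridge layers and $m\le n+k$.*

*(b) For all $n,k\ge1$ and each fixed $\alpha\in(0,1]$, networks with ReLU unit layers and $m=n+k+1$ are universal. The matrices $W$ can be taken square and orthogonal.*

The lower bounds are the main results, and we prove the upper bounds to show that they are tight. Both lower bounds remain valid if nonexpansive affine maps of $\mathbb R^m$ are inserted between the layers. In particular, they apply to spectrally normalized feedforward networks with monotone 1-Lipschitz activations.

**Remark 1.** The error $\varepsilon$ does not depend on the depth. By Theorem 2(b), after halving $\varepsilon$, the hard target can itself be taken to be a strictly contractive ReLU network. Thus, for $n\ge2$, some contractive ReLU map on $\mathbb R^n$ cannot be approximated by unit layers on the doubled state space $\mathbb R^{2n}$.

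## 3 Bottlenecks Between Input and Output

This section gives the geometric result behind both lower bounds. All proofs are in the appendix.

For $p=(x_p,y_p)\in\mathbb R^n\times\mathbb R^k$, let $Q(p)=\|x_p\|^2-\|y_p\|^2$. A *data set* is a finite set $S$ with $Q(p-q)\ge0$ for all $p,q\in S$. By Kirszbraun's theorem, it lies in the graph of a nonexpansive map. A pair of distinct points with $Q(p-q)=0$ is a *bar*. A *clique* is a set in which every pair is a bar.

A placement $\Phi:S\to\mathbb R^m$ is *intermediate* if
$$\|y_p-y_q\|\le\|\Phi_p-\Phi_q\|\le\|x_p-x_q\|\qquad(p,q\in S).\tag{5}$$
Every hidden state of a network that fits $S$ is intermediate. On a clique, $x_p\mapsto\Phi_p$ preserves distances, so it is the restriction of an affine isometry. The *progress* of a pair that is not a bar is
$$\theta_{pq}(\Phi)=\frac{\|x_p-x_q\|^2-\|\Phi_p-\Phi_q\|^2}{Q(p-q)}.$$
It equals $0$ at the input and $1$ at the output.

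Our building block lies in $\mathbb R^d\times\mathbb R^d$, with $d\ge2$. We use Minty's coordinates
$$[a,v]:=(v+a,\ v-a),\qquad Q([a,v])=4\langle a,v\rangle.$$
Let $u_0,\dots,u_d\in\mathbb R^d$ be unit vectors with $\langle u_i,u_j\rangle=-1/d$ for $i\ne j$. For $\delta>0$, the *gadget* is
$$G_\delta=\{[0,-\delta u_j]:0\le j\le d\}\ \cup\ \{[u_i,-s\delta u_j]:i\ne j,\ s\in\{1,2\}\}.$$
Each of its points satisfies $a\in\partial h(v)$, where
$$h(v)=\max\{\delta/d,\langle u_0,v\rangle,\dots,\langle u_d,v\rangle\}.$$
Since $\partial h$ is monotone, $G_\delta$ is a data set. Its *marked pair* is $\{[u_0,-\delta u_1],[u_1,-\delta u_0]\}$, which is not a bar. Without the points with $s=2$, this is the simplex with flaps of [3, 6]. The extra points serve to obstruct ridge layers.

Given $\Phi$ and a vector $w$, a path of bars is *$w$-transversal* if $\langle w,\Phi_p-\Phi_q\rangle\ne0$ for each of its bars $\{p,q\}$.

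**Lemma 1 (Rigidity of the Gadget).** *Let $\Phi$ be an intermediate placement of $G_\delta$.*

*(a) There are $\theta\in[0,1]$, a point $\Phi_0$ and linear isometries $A,V:\mathbb R^d\to\mathbb R^m$ such that*
$$\Phi_{[a,v]}=\Phi_0+Aa+Vv,\qquad A^\top V=(1-2\theta)I.\tag{6}$$

*(b) If $\langle w,\Phi\rangle$ is not constant on $G_\delta$, a $w$-transversal path joins the marked pair.*

Under (6), every pair that is not a bar has progress $\theta$. For $0<\theta<1$, we can rewrite (6) as
$$\Phi_p=\Phi_0+\sqrt{1-\theta}\,Xx_p+\sqrt\theta\,Yy_p,\qquad X=\frac{V+A}{2\sqrt{1-\theta}},\quad Y=\frac{V-A}{2\sqrt\theta},\tag{7}$$
and the matrix $(X\ \ Y)$ has orthonormal columns. Hence a partly contracted gadget occupies $2d$ dimensions.

We call a pair $\{p,q\}$ *locked* in $\Phi$ if, for every unit vector $w\in\mathbb R^m$, there is a $w$-transversal path with one of two properties:

- it joins $p$ to $q$; or
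- both $\langle w,\Phi_p\rangle$ and $\langle w,\Phi_q\rangle$ lie strictly between the values of $\langle w,\Phi\rangle$ at its ends.

**Theorem 3 (Bottleneck).** *For all $n,k\ge1$, there are a data set $S\subset\mathbb R^n\times\mathbb R^k$, a nonempty set $\mathcal M$ of pairs that are not bars, and $\theta_*\in(0,1)$ with the following properties. Let $\Theta$ be the maximum of $\theta_{pq}$ over $\mathcal M$, or the minimum if $n=1<k$. Let $\Phi:S\to\mathbb R^m$ be intermediate, with $\Theta(\Phi)=\theta_*$.*

*(a) We have $m\ge n+k$.*

*(b) Suppose $n,k\ge2$. Each pair in $\mathcal M$ is joined by a path of bars. If $m=n+k$, each pair in $\mathcal M$ with progress $\theta_*$ is locked.*

The difficulty is to keep the remaining $|n-k|$ directions occupied while a gadget moves, since otherwise a network could use those directions at another time. For $k>n$, we attach short bars that must stand nearly perpendicular to the gadget just before it finishes contracting. For $n>k$, we join gadgets into $n$ long rods that brace the whole configuration. The first gadget to move must then open into $k$ new directions.

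## 4 Consequences for Continuous Contractions

A *continuous contraction* of a data set in $\mathbb R^m$ is a continuous path of placements along which no distance increases. It starts at a congruent copy of $(x_p)$ and ends at a congruent copy of $(y_p)$. The classical *leapfrog motion*
$$\theta\mapsto(\sqrt{1-\theta}\,x_p,\ \sqrt\theta\,y_p)$$
is such a path in $\mathbb R^{n+k}$; see [1, 4]. Every continuous contraction passes through $\Theta=\theta_*$, so Theorem 3(a) gives the following.

**Corollary 1.** *For all $n,k\ge1$, the least $m$ such that every data set in $\mathbb R^n\times\mathbb R^k$ has a continuous contraction in $\mathbb R^m$ is $n+k$.*

Let $N(d)$ be the least size of a data set in $\mathbb R^d\times\mathbb R^d$ with no continuous contraction in $\mathbb R^{2d-1}$. For $d\ge2$, prescribing the exact end positions, as in [6], gives the same number. Indeed, congruent sets lying in hyperplanes differ by a continuous rigid motion.

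**Theorem 4 (Small Examples).** *Let $d\ge3$. Then*
$$2d+2\le N(d)\le\begin{cases}2d+3,&d\text{ odd},\\2d+4,&d\text{ even}.\end{cases}$$
*For the data sets giving the upper bound, every intermediate placement, in any dimension, is congruent to a stage of the leapfrog motion.*

## 5 Conclusions

Under the norm constraint, and up to arbitrarily small error, the state dimension of a proximal decomposition need not depend on the hidden widths of the original network. The optimal value is $n+k$ for general proximal layers, and $n+k+1$ for OptEq layers when $n,k\ge2$. For OptEq layers with $\min(n,k)=1$, we show only that it is one of these two numbers.

Our results concern the map computed by the layers. They do not address how the equilibrium depends on an input injected into every layer. We have also not estimated $\varepsilon$, or how far the norms of $B$ and $C$ must grow to compensate for a missing dimension.

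# Appendix

Once a data set is fixed, the constants in $O(\cdot)$ and the rates in $o(1)$ depend only on that data set.

## A Proofs for the Bottleneck

### A.1 Auxiliary Lemmas

An *affine dependence* of points $z_p$ is a vector $\lambda$ with $\sum\lambda_p=0$ and $\sum\lambda_pz_p=0$. For any placement $\Phi$, expanding the squares gives
$$\sum_{p,q}\lambda_p\lambda_q\big(\|z_p-z_q\|^2-\|\Phi_p-\Phi_q\|^2\big)=2\Big\|\sum_p\lambda_p\Phi_p\Big\|^2.\tag{8}$$
We use this identity as in Connelly's stress method [7]. Summing it over an orthonormal basis of the affine dependences replaces $\lambda_p\lambda_q$ by $\Omega_{pq}$, where $\Omega$ is the orthogonal projector onto the space of dependences.

For the points $\pm e_1,\dots,\pm e_D$, the dependences are the vectors with sum zero that agree on antipodal points. Hence
$$\Omega_{pq}=-\frac1{2D}\qquad\text{if }p,q\text{ are neither equal nor antipodal}.\tag{9}$$

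**Lemma 2 (Linearization).** *Fix points $z_p\in\mathbb R^D$, $p\in S$, and a subset $S_0\subset S$ indexing an affine basis. Suppose that $\Phi:S\to\mathbb R^m$ satisfies*
$$\|\Phi_p-\Phi_q\|^2=\|z_p-z_q\|^2+O(\theta)\qquad(p\in S,\ q\in S_0),$$
*with $\theta$ small. Then there is a linear map $E$ with $E^\top E=I+O(\theta)$ such that, for all $p,q\in S$,*
$$E^\top(\Phi_p-\Phi_q)=z_p-z_q+O(\theta),\qquad\Phi_p-\Phi_q=E(z_p-z_q)+O(\sqrt\theta).$$
*If $m=D$, the last error is $O(\theta)$.*

*Proof.* Translate both configurations so that one point of $S_0$ is at the origin. Define $E$ by $Ez_q=\Phi_q$ for $q\in S_0$. Polarization gives $\langle\Phi_p,\Phi_q\rangle=\langle z_p,z_q\rangle+O(\theta)$ for $q\in S_0$. Thus $E^\top\Phi_p=z_p+O(\theta)$ and $E^\top E=I+O(\theta)$. Expanding the square gives $\|\Phi_p-Ez_p\|^2=O(\theta)$. Finally, $E^\top(\Phi_p-Ez_p)=O(\theta)$, and $E^\top$ has a bounded inverse if $m=D$. ∎

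### A.2 Proof of Lemma 1

Points with a common $a$ form a clique, and so do points with a common $v$. Since $u_i\perp u_j-u_l$ for $j,l\ne i$, the following sets are also cliques:
$$K_i=\{[a,-\delta u_j]:a\in\{0,u_i\},\ j\ne i\},\qquad K_j'=\{[u_i,-s\delta u_j]:i\ne j,\ s\in\{1,2\}\}.$$

(a) The clique $a=0$ gives $\Phi_{[0,v]}=\Phi_0+Vv$ for a linear isometry $V$. The clique $K_i$ shows that
$$\alpha_i=\Phi_{[u_i,-\delta u_j]}-\Phi_{[0,-\delta u_j]}$$
does not depend on $j\ne i$. It also shows that $\alpha_i\perp V(u_j-u_l)$ for $j,l\ne i$.

Given $i$ and $l$, choose $j\notin\{i,l\}$, which is possible because $d\ge2$. The clique $v=-\delta u_j$ gives $\langle\alpha_i,\alpha_l\rangle=\langle u_i,u_l\rangle$. Hence $\alpha_i=Au_i$ for a linear isometry $A$. The orthogonality above gives $V^\top Au_i=c_iu_i$ for scalars $c_i$. Summing over $i$ gives $\sum c_iu_i=0$, so all $c_i$ are equal. Their common value lies in $[-1,1]$, and we write it as $1-2\theta$.

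It remains to treat the points with $s=2$. By the clique $K_j'$, the vector
$$\beta_j=\Phi_{[u_i,-2\delta u_j]}-\Phi_{[u_i,-\delta u_j]}$$
does not depend on $i\ne j$. Given $l\ne j$, choose $i\notin\{j,l\}$. The clique $a=u_i$ gives
$$\langle\beta_j,V(u_j-u_l)\rangle=\langle-\delta u_j,u_j-u_l\rangle.$$
Thus $V^\top\beta_j=-\delta u_j$. Since $\|\beta_j\|=\delta$, we get $\beta_j=-\delta Vu_j$, which proves (6).

(b) A clique on which $\langle w,\Phi\rangle$ is not constant is connected by $w$-transversal paths. By assumption, $A^\top w\ne0$ or $V^\top w\ne0$.

Suppose $A^\top w\ne0$. Then each clique $v=-\delta u_j$ is connected in this sense. Since the $u_i$ span $\mathbb R^d$ and sum to zero, $\langle A^\top w,u_i\rangle\ne0$ for at least two indices $i$. For each such $i$, the clique $K_i$ connects all cliques $v=-\delta u_j$ with $j\ne i$. There are at least three indices, so all these cliques lie in one component. This component contains the marked pair.

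If $V^\top w\ne0$, the same argument applies to the cliques $a=u_i$, connected by the cliques $K_j'$. ∎

In each clique $a=u_i$ of the gadget, the vectors $v$ affinely span $\mathbb R^d$. Therefore (6) also holds at any further points $[u_i,v]$ of a larger data set. Note also that the marked pair is joined by a path of bars through $[0,-\delta u_1]$ and $[0,-\delta u_0]$.

### A.3 Proof of Theorem 3

**Case 1: $n=k\ge2$.** Take one gadget, its marked pair, and $\theta_*=1/2$. Equation (7) gives $m\ge2n$. If $m=2n$, then $\langle w,\Phi\rangle$ is not constant for any unit vector $w$. Lemma 1(b) shows that the pair is locked.

**Case 2: $k>n\ge2$.**

*Construction.* Take $G=G_{1/3}$ with $d=n$, and pad its outputs with $k-n$ zeros. Let $\mathcal M$ consist of its marked pair. The gadget affinely spans $\mathbb R^{2n}$ and has barycenter $0$. Its convex hull therefore contains a ball of some radius $2\gamma>0$ about $0$.

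Fix a small $\ell>0$. Starting at $u_0$, choose $2(k-n)$ successive unit vectors on a great circle, with consecutive distances $\sqrt{4\ell/(2+\ell)}$. Label them, in order, by
$$e_1,-e_1,\dots,e_{k-n},-e_{k-n}\in\mathbb R^{k-n}.$$
For each such vector $u$ with label $\omega$, add a *root* $r$ and a *tip* $\hat r$:
$$r=[u_0,u],\qquad\hat r=\big(x_r+\ell u,\ (y_r,\ell\omega)\big).$$
Here $y_r\in\mathbb R^n$, and the output of $r$ is padded with zeros.

We check that this is a data set. As $\ell\to0$, all new points tend to $p_0=[u_0,u_0]=(2u_0,0)$. For $v$ near $u_0$, we have $u_0\in\partial h(v)$. So, for $p\in G$ with $a\ne u_0$, the nonconstant affine function $v\mapsto Q([u_0,v]-p)$ is nonnegative near $u_0$. It is therefore positive at $u_0$. For small $\ell$, every new point thus has $Q>0$ against every such $p$.

All other points except the tips have the form $[u_0,v]$ with $\|v\|\le1$, and they form a clique. Finally,
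$$Q(\hat r-[u_0,v])=2\ell\langle u,u-v\rangle\ge0,$$
$$Q(\hat r-\hat r')=(2\ell+\ell^2)\|u-u'\|^2-\ell^2\|\omega-\omega'\|^2\ge0.$$
In particular, each root forms a bar with its tip, and tips with opposite labels form a bar. We also take $\ell$ small enough that $\|r-p_0\|\le\gamma$ for all roots.

*Dimension.* Let $\Theta(\Phi)=1-t$ with $t>0$ small. By (7), after an isometry we have
$$\Phi_p=(\sqrt t\,x_p,\sqrt{1-t}\,y_p,0)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{m-2n}$$
on $G$ and on the roots. Write
$$\chi_r=\Phi_{\hat r}-\Phi_r=(\xi_r,\eta_r,\zeta_r),\qquad\|\chi_r\|=\ell.$$
For $p\in G$, the lower bound in (5) for the pair $\{p,\hat r\}$ reads
$$\sqrt t\,\langle\xi_r,x_p-x_r\rangle+\sqrt{1-t}\,\langle\eta_r,y_p-y_r\rangle\le\tfrac t2Q(p-r)=O(t).$$
The left side is affine in $p$, so the bound $O(t)$ holds on $\operatorname{conv}G$. The set $\operatorname{conv}G-r$ contains the ball of radius $\gamma$ about $(-2u_0,0)$. Maximizing over this ball gives
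$$\gamma\sqrt{t\|\xi_r\|^2+(1-t)\|\eta_r\|^2}\le2\sqrt t\,\langle\xi_r,u_0\rangle+O(t).$$
Consequently,
$$\eta_r=O(\sqrt t),\qquad\gamma\|\xi_r\|\le2\langle\xi_r,u_0\rangle+O(\sqrt t).\tag{10}$$
The first estimate implies
$$\|\Phi_{\hat r}-\Phi_{\hat r'}\|^2=\|y_r-y_{r'}\|^2+\|\chi_r-\chi_{r'}\|^2+O(\sqrt t).$$
The lower bound in (5) for two tips now gives
$$\langle\chi_r,\chi_{r'}\rangle\le\ell^2\langle\omega,\omega'\rangle+O(\sqrt t).\tag{11}$$
For opposite labels, (11) gives $\chi_r+\chi_{r'}=o(1)$ as $t\to0$. Adding (10) for these two roots shows that $\xi_r=o(1)$. For orthogonal labels, we apply (11) to both $\omega'$ and $-\omega'$ and obtain $\langle\chi_r,\chi_{r'}\rangle=o(1)$.

Thus the vectors $\zeta_r/\ell$ with labels $e_1,\dots,e_{k-n}$ have Gram matrix $I+o(1)$. For small $t$, this gives $m-2n\ge k-n$.

*Locking.* Let $m=n+k$. By Lemma 1(b), we need only consider unit vectors $w$ for which $\langle w,\Phi\rangle$ is constant on $G$. Such a vector lies in the last $k-n$ coordinates, so $\langle w,\Phi\rangle=0$ on $G$ and on the roots.

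For small $t$, some root satisfies $|\langle w,\chi_r\rangle|\ge\ell/(2\sqrt{k-n})$, and the root with the opposite label gives the opposite sign. The bar between their tips is the required path. We fix one sufficiently small $t$ and set $\theta_*=1-t$.

**Case 3: $n>k\ge2$.**

*One rod.* Work with $d=k$, and put $g=u_0-u_1$. For parameters $J,s\ge1$, with $J$ an integer, let
$$G^j=G_\delta+[jg,jg],\qquad0\le j\le J.$$
The gadget $G^j$ contains
$$P_j=[u_1+jg,\,-\delta u_2+jg],\qquad P_j'=[u_0+jg,\,-\delta u_2+jg].$$
The *rod* consists of these gadgets and two *ends*,
$$Z^-=P_0-[0,sg],\qquad Z^+=P_J'+[0,sg].$$

We check that the rod is a data set for a suitable $\delta$. Take two points that do not lie in a common gadget. In the appropriate order, their difference is $[b,\tau g+\nu]$, where $\tau\ge1$, $\|\nu\|\le4\delta$, and
$$b=(a'-u_1)+(u_0-a)+Ng,\qquad N\ge0,\quad a,a'\in\{0,u_0,\dots,u_k\}.$$
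On the set $\{0,u_0,\dots,u_k\}$, the function $\langle g,\cdot\rangle$ has its unique maximum at $u_0$ and its unique minimum at $u_1$. Each nonzero summand of $b$ therefore has one of finitely many directions, all making an acute angle with $g$. Hence $\langle b,g\rangle\ge c_0\|b\|$, with $c_0>0$ depending only on $k$. Taking $\delta=c_0/4$ gives $\langle b,\tau g+\nu\rangle\ge0$.

The *axial path*
$$Z^-,\ P_0,\ P_0',\ P_1,\ \dots,\ P_J',\ Z^+$$
consists of bars. Its input increments are $sg,g,\dots,g,sg$. Its inputs thus lie on a straight *axis*, of length $2R=(2J+1+2s)\|g\|$.

Let $D_0$ be the diameter of the inputs of one gadget. All inputs of the rod are within $D_0$ of the axis. Translation by $[jg,jg]$ leaves outputs unchanged, so all outputs have norm at most some $D_1$ that depends on $s$ but not on $J$.

*The data set.* Fix $s$ with $s\|g\|>2\sqrt n\,D_0$. Since $n\ge3$, we can choose pairwise disjoint lines $o_i+\mathbb Re_i$ in $\mathbb R^n$, for $1\le i\le n$. By scaling the $o_i$, we make their mutual distances exceed $2D_0+2D_1$.

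Take $n$ rods and keep their outputs. Embed the inputs of rod $i$ isometrically in $\mathbb R^n$, with its ends $Z_i^\pm$ at $o_i\pm Re_i$. The separation of the lines makes the union a data set $S$. Let $\mathcal M$ consist of the marked pairs of all its gadgets.

After division by $R$, the ends converge to $\pm e_i$ as $J\to\infty$. We can therefore fix $J$ so large that:

1. the projector $\Omega$ for the inputs of the $2n$ ends has $\Omega_{pq}<0$ whenever $p,q$ lie on different rods;
2. the convex hull $H$ of these inputs contains the ball of radius $R/(2\sqrt n)$ about each $o_i$;
3. $R>4\sqrt n\max_{i,l}\|o_i-o_l\|$.

For the first property, we use (9) and the continuity of $\Omega$ near an affinely spanning configuration. By the second property and convexity, $H$ contains the ball of radius $s\|g\|/(2\sqrt n)>D_0$ about the input of each $P_j$. So every gadget input lies in the interior of $H$.

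*Dimension.* Let $\theta=\Theta(\Phi)>0$ be small, and set
$$\operatorname{def}(p,q)=\|x_p-x_q\|^2-\|\Phi_p-\Phi_q\|^2\ge0.$$
Consider one rod, and apply Lemma 1 to each $G^j$ to obtain $A_j,V_j$ and $\theta_j\le\theta$. The clique $a=u_0+jg$ contains an affinely spanning set of vectors $v$ from each of $G^j$ and $G^{j+1}$. Therefore all $V_j$ equal a single isometry $V$.

The increments of $\Phi$ along the axial path are $sVg$, $A_jg$ and $Vg$. Taking inner products with $Vg/\|g\|$ gives
$$\|\Phi_{Z^+}-\Phi_{Z^-}\|\ge2R(1-2\theta).$$
Thus the two ends of each rod have deficit $O(\theta)$. By (8), we have $\sum\Omega_{pq}\operatorname{def}(p,q)\ge0$, where the sum runs over the ends. Property 1 then shows that every pair of ends has deficit $O(\theta)$.

For any other $p\in S$, write $x_p=\sum_Z\lambda_Zx_Z$ as a convex combination of the ends, with all $\lambda_Z>0$. Another application of (8) gives
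$$2\sum_Z\lambda_Z\operatorname{def}(p,Z)\le\sum_{Z,Z'}\lambda_Z\lambda_{Z'}\operatorname{def}(Z,Z')=O(\theta).$$
So Lemma 2 applies with $z_p=x_p$ and an affine basis of ends. Let $E:\mathbb R^n\to\mathbb R^m$ be the map it provides.

Now take a gadget whose progress is exactly $\theta$, with maps $A,V$. Let $\iota:\mathbb R^k\to\mathbb R^n$ be the linear part of its input embedding. Its differences include all $[u_i,0]$ and $[0,\delta u_j]$. Lemma 2 therefore gives
$$E^\top A=\iota+O(\theta),\qquad E^\top V=\iota+O(\theta).$$
The isometry $Y$ in (7) thus satisfies $E^\top Y=O(\sqrt\theta)$. The $n+k$ columns of $(E\ \ Y)$ have Gram matrix $I+O(\sqrt\theta)$, so $m\ge n+k$.

*Locking.* Let $m=n+k$, and suppose that this gadget lies on rod $i$. Again, we need only consider a unit vector $w$ for which $\langle w,\Phi\rangle$ is constant on the gadget. Then $Y^\top w=0$. Since $(E\ \ Y)$ is square, $\bar w=E^\top w$ has norm $1+O(\sqrt\theta)$. By Lemma 2,
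$$\langle w,\Phi_p-\Phi_q\rangle=\langle\bar w,x_p-x_q\rangle+O(\sqrt\theta).\tag{12}$$
Applying (12) to the points $P_j,P_j'$ of the gadget gives $\bar w_i=O(\sqrt\theta)$.

Choose $l$ with $|\bar w_l|\ge1/(2\sqrt n)$. For small $\theta$, the axial path of rod $l$ is $w$-transversal by (12). Moreover,
$$\langle w,\Phi_{Z_l^\pm}-\Phi_{P_j}\rangle=\pm R\bar w_l+\langle\bar w,o_l-o_i\rangle+O(\sqrt\theta).$$
By property 3, these two numbers have opposite signs for small $\theta$. Hence the marked pair is locked, and any sufficiently small $\theta_*>0$ works.

**Case 4: $k=1$.** Let $u_0,\dots,u_n$ be the unit vertices of a centered regular simplex in $\mathbb R^n$. Take
$$S=\{(0,0)\}\cup\{(u_i,1):0\le i\le n\},$$
and let $\mathcal M$ be all pairs not containing $(0,0)$. The remaining pairs are bars.

Suppose that $m\le n$ and that $\Theta(\Phi)=\theta>0$ is small. We may assume $m=n$. Use the affine dependence of the inputs with weight $-(n+1)$ at the origin and weight $1$ elsewhere. The left side of (8) is at least a positive constant times $\theta$. By Lemma 2, the right side is $O(\theta^2)$. This is impossible for small $\theta$.

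**Case 5: $n=1<k$.** Take
$$S=\{(5i+1,e_i),\ (5i-1,-e_i):1\le i\le k\}.$$
Its bars are the pairs with antipodal outputs. Let $\mathcal M$ be all other pairs.

Suppose that $m\le k$ and that $\Theta(\Phi)=1-t$, with $t>0$ small. We may assume $m=k$. Every excess $\|\Phi_p-\Phi_q\|^2-\|y_p-y_q\|^2$ is nonnegative and $O(t)$. At least one excess is bounded below by a positive constant times $t$.

Sum (8), with $z_p=y_p$, over an orthonormal basis of dependences. By (9), the left side is at least a positive constant times $t$. By Lemma 2, the right side is $O(t^2)$. This is impossible for small $t$. ∎

## B Proofs for the Lower Bounds

Take $S$ from Theorem 3. Let $\mathcal X$ be its set of inputs, and let $F$ be a nonexpansive map whose graph contains $S$. Suppose that networks of the stated kind fit $S$ with arbitrarily small error $\varepsilon$.

Extending the layers by the identity, we may assume that $m=n+k-1$ for Theorem 1(a), and $m=n+k$ for Theorem 2(a). Pad $B$ and $C$ with zeros so that they act on $\mathbb R^m$. By polar decomposition, a nonexpansive affine map of $\mathbb R^m$ is a positive semidefinite contraction followed by an isometry.

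The network therefore gives a sequence of placements from $(x_p,0)$ to $(\mathcal N(x_p),0)$. Each step is an isometry or a layer of the permitted kind. Each placement is *$\varepsilon$-intermediate*, meaning that
$$\|y_p-y_q\|-2\varepsilon\le\|\Phi_p-\Phi_q\|\le\|x_p-x_q\|.$$
Along the sequence, $\Theta$ is nondecreasing and runs from $0$ to $1+O(\varepsilon)$. Up to translation, all these placements lie in a fixed compact set.

### B.1 Proof of Theorem 1(a)

By (1), the norm $\|\Delta^++\tau(\Delta-\Delta^+)\|$ is nondecreasing in $\tau\in[0,1]$. So linear interpolation across a layer consists of $\varepsilon$-intermediate placements. Isometries do not change $\Theta$.

For small $\varepsilon$, the intermediate value theorem gives an $\varepsilon$-intermediate placement with $\Theta=\theta_*$. A subsequential limit as $\varepsilon\to0$ contradicts Theorem 3(a). ∎

### B.2 Proof of Theorem 2(a)

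We first make locking uniform. There is $\eta\in(0,\theta_*)$ with the following property. Suppose that $\Phi$ is $\eta$-intermediate, $\{p,q\}\in\mathcal M$, and
$$\theta_*-\eta\le\theta_{pq}(\Phi)\le\Theta(\Phi)\le\theta_*.\tag{13}$$
Then, for each unit vector $w$, there is a simple path of bars such that:

- $\langle w,\Phi\rangle$ changes by at least $\eta$ in absolute value on each bar;
- its values at $p$ and $q$ lie in the closed interval between its values at the ends of the path.

Otherwise, take counterexamples with $\eta\to0$. Pass to a subsequence along which the pair is fixed and $(\Phi,w)$ converges. The pair is locked in the limit by Theorem 3(b). The path that locks it, with any loops removed, works for all late terms of the subsequence. This is a contradiction.

For a bar $b=\{p',q'\}$, fix an order and write $\Delta_b=\Phi_{p'}-\Phi_{q'}$. Let
$$\mathcal E(\Phi)=\sum_{\text{bars }b}\|\Delta_b\|^2.$$
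Assume (13), let $\rho$ be nondecreasing, and put $\rho_p=\rho(\langle w,\Phi_p\rangle)$. The path above gives
$$|\rho_p-\rho_q|\le\sum_{b\text{ on the path}}|\rho_{p'}-\rho_{q'}|\le\frac1\eta\sum_{\text{bars }b}(\rho_{p'}-\rho_{q'})\langle w,\Delta_b\rangle,$$
because every term in the last sum is nonnegative.

Now let $\Phi^+$ be the image of $\Phi$ under a ridge layer. Summing over the terms of (4), and then using (1), we obtain
$$\big\|(\Phi_p-\Phi_q)-(\Phi_p^+-\Phi_q^+)\big\|\le\frac1\eta\sum_b\langle\Delta_b-\Delta_b^+,\Delta_b\rangle\le\frac{\mathcal E(\Phi)-\mathcal E(\Phi^+)}\eta.\tag{14}$$

Next, we show that each step is small. By (1), every bar satisfies
$$\|\Delta_b-\Delta_b^+\|^2\le\|\Delta_b\|^2-\|\Delta_b^+\|^2=O(\varepsilon).$$
Each pair in $\mathcal M$ is joined by a path of bars, so its progress changes by $O(\sqrt\varepsilon)$ in one step. Take $\varepsilon\le\eta$ so small that this change is at most $\eta/4$ and the final value of $\Theta$ exceeds $\theta_*$.

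Consider the steps that start with $\Theta\in[\theta_*-\eta/2,\theta_*]$. Together, they increase $\Theta$ by at least $\eta/4$. In each such step, a pair attaining the maximum after the step satisfies (13) before the step. Hence (14) gives
$$\Theta(\Phi^+)-\Theta(\Phi)\le K\big(\mathcal E(\Phi)-\mathcal E(\Phi^+)\big),$$
where $K$ depends only on $S$ and $\eta$.

The quantity $\mathcal E$ never increases, and its total decrease through the network is $O(\varepsilon)$. Summing over these steps gives $\eta/4\le K\cdot O(\varepsilon)$, which fails for small $\varepsilon$. ∎

## C Proofs for the Upper Bounds

### C.1 Proof of Theorem 1(b)

As in [9], we pass from $(x,0)$ to the output by small proximal steps. Put $\vartheta=\pi/(2L+2)$, and for $0\le j\le L$ define
$$(\mu_j,\nu_j)=\cos^j\vartheta\,(\cos j\vartheta,\ \sin j\vartheta),\qquad z_j(x)=(\mu_jx,\ \nu_jF(x)).$$
Fix $j\ge1$. The vector $(\mu_j,\nu_j)$ is orthogonal to $(\mu_{j-1}-\mu_j,\nu_{j-1}-\nu_j)$. Therefore
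$$c:=\mu_j(\mu_{j-1}-\mu_j)=-\nu_j(\nu_{j-1}-\nu_j)\ge0.$$
Let $g(x)=z_{j-1}(x)-z_j(x)$ and $\psi(x)=\frac c2(\|x\|^2-\|F(x)\|^2)$. Then
$$\psi(x')-\psi(x)-\langle g(x),z_j(x')-z_j(x)\rangle=\tfrac c2\big(\|x'-x\|^2-\|F(x')-F(x)\|^2\big)\ge0.$$
It follows that
$$\varphi_j(z)=\sup_x\{\psi(x)+\langle g(x),z-z_j(x)\rangle\}$$
is proper, lower semicontinuous and convex, and that $g(x)\in\partial\varphi_j(z_j(x))$. Hence $\operatorname{prox}_{\varphi_j}(z_{j-1}(x))=z_j(x)$.

With $Bx=(x,0)$ and $C(u,v)=v$, the network computes $\nu_LF$. Finally, $\nu_L=\cos^{L+1}\vartheta\to1$ as $L\to\infty$. ∎

### C.2 Proof of Theorem 2(b)

Fix $\alpha$, and let $m=n+k+1$. Consider compositions of ReLU unit layers with orthogonal weights, followed by a translation. A translation can be moved past a layer by changing the bias, so this class is closed under composition. Its members are nonexpansive. Therefore its pointwise closure $\mathcal C$ is also closed under composition.

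*Half-space projections belong to $\mathcal C$.* Let $H=\{z:\langle w,z\rangle\le\beta\}$, with $\|w\|=1$. Choose an orthogonal $W$ with first row $-w^\top$. Take $b_1=\beta$, and take the other biases sufficiently large. On a given bounded set, (3) equals
$$\alpha P_Hz+(1-\alpha)z+\alpha W^\top b.$$
Thus $\alpha P_H+(1-\alpha)I\in\mathcal C$, and its powers converge to the projection $P_H$.

*Projections onto nonempty closed convex sets belong to $\mathcal C$.* Let $K$ be such a set, and consider finitely many points. Write those outside $K$ as $P_Kz_i+t_iw_i$, with $\|w_i\|=1$ and $0<t_i\le t$. Choose $c\in(0,1)$ with $\langle w_i,w_j\rangle\le c$ whenever $w_i\ne w_j$.

For each distinct vector $w$ among the $w_i$, project onto
$$\{z:\langle w,z\rangle\le\sup\nolimits_K\langle w,\cdot\rangle+ct\}.$$
This fixes $K$ and all points with $w_i\ne w$. If $w_i=w$, it replaces $t_i$ by $\min(t_i,ct)$. One round of projections thus replaces the bound $t$ by $ct$. Repeating it approximates $P_K$ on the given points.

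*One extra coordinate simulates a proximal operator.* Fix a proper lower semicontinuous convex function $\varphi$ on $\mathbb R^{n+k}$, and finitely many points $z$. Replacing $\varphi$ by $\max(\varphi+M,0)$, with $M$ large, leaves their proximal points unchanged. We may therefore assume $\varphi\ge0$. For $\tau>0$, let
$$K_\tau=\{(u,s):s\ge\tau^{-1}+\tau\varphi(u)\}.$$
Then $P_{K_\tau}(z,0)=(u_\tau,\tau^{-1}+\tau\varphi(u_\tau))$, where $u_\tau$ minimizes
$$\tfrac12\|u-z\|^2+\varphi(u)+\tfrac12\tau^2\varphi(u)^2.$$
The first two terms form a 1-strongly convex function with minimizer $\bar u=\operatorname{prox}_\varphi(z)$. Comparing the values at $u_\tau$ and $\bar u$ gives
$$\|u_\tau-\bar u\|^2+\tau^2\varphi(u_\tau)^2\le\tau^2\varphi(\bar u)^2.$$
Hence $P_{K_\tau}(z,0)-(0,\tau^{-1})\to(\operatorname{prox}_\varphi(z),0)$ as $\tau\to0$.

Apply this to each layer from Section C.1, along the trajectories of a fine finite net of the given compact set. All maps involved are nonexpansive, so the total error on the net is at most the sum of the errors of the layers. Nonexpansiveness also extends the approximation from the net to the compact set. The final translation is absorbed into the read-out. ∎

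## D Proof of Theorem 4

### D.1 The Examples

The idea is related to the fact that an irreducible proper polyhedral cone has Lyapunov rank one [8]. We give a direct proof.

If $d$ is odd, let $\Gamma$ be the cycle on $d+1$ vertices. If $d$ is even, take a cycle on $d$ vertices and add a vertex adjacent to two vertices at distance two. In both cases, $\Gamma$ is connected and bipartite, with $d+1$ vertices. It has $d+1$ or $d+2$ edges, respectively.

Its unsigned vertex–edge incidence matrix $M$ has rank $d$. Factor it as $M_{ie}=-\langle a_i,v_e\rangle$, where both families of vectors span $\mathbb R^d$. Let
$$S=\{[0,0]\}\cup\{[a_i,0]\}_i\cup\{[0,v_e]\}_e.$$
This set has the claimed size. The points with $v=0$ form a clique, as do the points with $a=0$. Also, $Q([a_i,0]-[0,v_e])=4M_{ie}\ge0$. So $S$ is a data set.

After translation, an intermediate placement has the form $\Phi_{[a,v]}=Aa+Vv$, with linear isometries $A,V$. Put $M'_{ie}=\langle Aa_i,Vv_e\rangle$. If $M_{ie}=0$, the corresponding pair is a bar, so $M'_{ie}=0$. Moreover, the rows and columns of $M'$ satisfy every linear relation satisfied by those of $M$.

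The rows of $M$ sum to zero when they are signed by the bipartition. Hence the two entries of $M'$ at the endpoints of an edge $e$ have a common value $m_e$. The columns of $M$ around any cycle sum to zero with alternating signs. Hence $m_e$ is constant around each cycle. Every edge of $\Gamma$ lies on a cycle that shares an edge with the original cycle, so all $m_e$ are equal.

Thus $M'$ is a multiple of $M$, and $A^\top V$ is a multiple of $I$. This is (6), so $\Phi$ is congruent to a stage of the leapfrog motion. Since $S$ affinely spans $\mathbb R^{2d}$, each stage with $0<\theta<1$ has dimension $2d$. Every continuous contraction must pass through such a stage.

### D.2 The Lower Bound on the Number of Points

We use two published facts.

- A symmetric matrix $D$ with zero diagonal is a matrix of squared distances in $\mathbb R^m$ if and only if the form $-\frac12D$ on $\mathbf1^\perp$ is positive semidefinite of rank at most $m$ [10].
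- Every path in the orbit space of a compact Lie group acting on a Hausdorff space lifts to that space [5, Theorem II.6.2].

Apply the second fact to the orthogonal group acting on centered configurations. It then suffices to find a continuous, entrywise nonincreasing path of squared distance matrices whose forms have rank at most $2d-1$.

Let $D_x$ and $D_y$ be the squared distance matrices of the inputs and outputs. For at most $2d$ points, linear interpolation between them works. Assume therefore that there are $2d+1$ points. We must keep the form positive semidefinite and singular.

Choose a nonzero affine dependence $\mu$ of the outputs, supported on at most $d+2$ points. After changing its sign if necessary, the set $T=\{p:\mu_p<0\}$ satisfies
$$|T|\le\lfloor(d+2)/2\rfloor\le d-1.$$
At least $d+2$ points lie outside $T$. So the inputs have a nonzero affine dependence $\lambda$ that vanishes on $T$.

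Write $D_x-D_y=U+U'$, where $U$ retains exactly the entries with an index in $T$. Both $U$ and $U'$ are entrywise nonnegative. For $(s,t)\in[0,1]^2$, consider the form
$$H_{s,t}=-\tfrac12(D_x-sU-tU')\qquad\text{on }\mathbf1^\perp.$$
Since $\lambda=0$ on $T$ and $\mu\ge0$ outside $T$,
$$\lambda^\top H_{s,0}\lambda=0,\qquad\mu^\top H_{1,t}\mu=-\tfrac{1-t}2\,\mu^\top U'\mu\le0.\tag{15}$$

The set of $(s,t)$ with $H_{s,t}\succeq0$ is compact and convex, and it contains the diagonal. Let $t(s)$ be its least second coordinate above $s$. This function is convex and lower semicontinuous on $[0,1]$, so it is continuous. It is nonnegative and vanishes at $0$, so it is nondecreasing.

Follow its graph from $(0,0)$ to $(1,t(1))$, and then move vertically to $(1,1)$. Along this path, the form is positive semidefinite and no distance increases. Where $t=0$ or $s=1$, the form is singular by (15). Elsewhere, it is singular by the minimality of $t(s)$. Thus every data set with at most $2d+1$ points has a continuous contraction in $\mathbb R^{2d-1}$. ∎
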